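\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Gr}{Gr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Finite adaptability of AE regular interval matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interval matrix with universally and existentially quantified entries is AE regular if every realization of the universal entries can be completed to a nonsingular matrix by the existential ones. We ask how many completions must be prepared in advance so that one of them always works. For order $n\geq5$, the worst case lies between $\lfloor (n-1)^2/4\rfloor$ and $n^2$. If the existential entries occupy $a\geq2$ rows and $b\geq2$ columns, then $ab+1$ completions always suffice and $ab$ may be necessary. It is NP-hard to tell AE regular matrices that need one completion from those that need at least $n^2/5$. We also study the worst case over matrices of arbitrary order with a prescribed pattern of existential entries. It grows at least quadratically with the term rank of the pattern, and for a rectangular block it equals the least number of open Schubert cells covering a real Grassmannian.
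\end{abstract}

\textbf{Keywords:}\textit{ Interval matrix, AE regularity, finite adaptability, Grassmannian, NP-hardness.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

AE regularity was introduced by Hlad\'{\i}k \cite{Hla} as a property of the constraint matrix that guarantees $\forall\exists$-solvability of interval linear systems. The existential entries are used there in two very different ways. The general characterization \cite[Theorem~4]{Hla} runs through all their vertex realizations, of which there are exponentially many. For AE M-matrices and AE H-matrices, in contrast, one realization serves in all scenarios. In this paper we ask how many realizations are really needed.

Let $\iv{A}$ be an $n\times n$ interval matrix in which every entry of positive width is declared \emph{universal} or \emph{existential}. The remaining entries are real constants. Suppose that there are $p$ universal entries, ranging over a box $\iv{x}\subset\R^p$, and $q$ existential entries, ranging over a box $\iv{y}\subset\R^q$. We write $A(x,y)$ for the real matrix in which these entries take the values $x\in\R^p$ and $y\in\R^q$. Then $\iv{A}$ is \emph{AE regular} if
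$$
\forall x\in\iv{x}\ \ \exists y\in\iv{y}:\ \det A(x,y)\neq0 .
$$
We denote by $a$ and $b$ the numbers of rows and of columns that contain an existential entry. The positions of the existential entries within this $a\times b$ submatrix form the \emph{pattern} $E$ of $\iv{A}$.

\begin{definition}
A set $\mathcal{Y}\subseteq\iv{y}$ is a \emph{regularizing list} for $\iv{A}$ if for every $x\in\iv{x}$ there is $y\in\mathcal{Y}$ with $\det A(x,y)\neq0$. The \emph{adaptability number} $\kappa(\iv{A})$ of an AE regular matrix is the least cardinality of a regularizing list.
\end{definition}

Thus $\kappa(\iv{A})=1$ says that the two quantifiers can be exchanged. In general, $\lceil\log_2\kappa(\iv{A})\rceil$ is the number of bits that one must be told about $x$ in order to choose $y$. The characterization in \cite{Hla} gives $\kappa(\iv{A})\leq2^q$.

We show that $\kappa(\iv{A})\leq\min\{p,ab\}+1$ (Theorem~\ref{thmUpper}), and that for all $a,b\geq2$ the value $ab$ is attained by a matrix of order only $a+b+1$ (Theorem~\ref{thmCross}). Consequently, the worst case is $\Theta(\min\{p,q^2,n^2\})$, uniformly in the three parameters. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm separates $\kappa=1$ from $\kappa\geq n^2/5$ (Theorem~\ref{thmHard}). Section~\ref{sSpecial} treats special classes and prescribed patterns.

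We are not aware of earlier work on $\kappa$, but there are several related notions. Preparing finitely many second-stage decisions is known in robust optimization as finite adaptability \cite{BerCar}. There, ``dimension plus one'' decisions suffice for objective uncertainty under linearity or concavity assumptions \cite{HanKuh,Kur}, and the least sufficient number is NP-hard to compute for finite uncertainty sets \cite{Kur}. These convexity arguments do not apply to nonsingularity. Finitely many scenarios $x$ can always be served by a single generic $y$; an algorithmic version is the simultaneous matrix completion of \cite{HarKar}.

A regularizing list is also a correct test sequence, in the sense of Heintz and Schnorr \cite{HeiSch}, for the polynomials $\det A(x,\cdot)$. Our upper bound adapts the dimension count customary in that theory; see \cite{ParSeb}. For matrices with free entries over an algebraically closed field, related quadratic lower bounds are known for the number of equations of determinantal varieties \cite{BruSch} and for lossless rank dispersers \cite{Guo,GuoRaj}. Our setting has two additional constraints. The scenarios must form a real box of independent entries, and this box must not contain any scenario for which the determinant vanishes identically. Our constructions meet both by means of universal entries that shift the existential ones.

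%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper bound}

We use three standard facts on semialgebraic sets \cite{BocCos}. The zero set of a nonzero polynomial on $\R^q$ has dimension at most $q-1$. A semialgebraic map does not increase dimension. If all fibres of a semialgebraic map $T\to\Theta$ have dimension at most $e$, then $\dim T\leq\dim\Theta+e$.

Let $\Gr(k,\ell)$ be the Grassmannian of $k$-dimensional subspaces of $\R^{k+\ell}$. When subspaces are identified with their orthogonal projectors, it is a real algebraic set of dimension $k\ell$. For $y\in\R^q$, let $Y$ be the $a\times b$ matrix with the entries $y$ at the positions of $E$ and zeros elsewhere.

\begin{lemma}\label{lmmSubspace}
Let $\iv{A}$ be AE regular and $q\geq1$. There is a semialgebraic map $L\colon\iv{x}\to\Gr(a,b)$ such that $A(x,y)$ is nonsingular if and only if
\begin{equation}\label{eqTransv}
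L(x)\cap\{(\xi,Y\xi);\ \xi\in\R^b\}=\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $A(x,y)=A(x,0)+RYC^T$, where $R\in\R^{n\times a}$ and $C\in\R^{n\times b}$ consist of the appropriate columns of the identity matrix. Put
$$
N(x)=\{(z,\eta)\in\R^n\times\R^a;\ A(x,0)z+R\eta=0\}.
$$
Since some $A(x,y)$ is nonsingular, the matrix $(A(x,0)\ \ R)$ has rank $n$, and so $\dim N(x)=a$. The map $(z,\eta)\mapsto(C^Tz,\eta)$ is injective on $N(x)$. Indeed, if $C^Tz=0$ and $\eta=0$, then $A(x,y)z=0$ for all $y$, which forces $z=0$. Let $L(x)$ be the image of $N(x)$. The claim follows because $A(x,y)z=0$ is equivalent to $(z,YC^Tz)\in N(x)$.
\end{proof}

\begin{theorem}\label{thmUpper}
Let $\iv{A}$ be AE regular and $d=\min\{p,ab\}$. Then $\kappa(\iv{A})\leq d+1$. Moreover, almost every $(d+1)$-tuple of points of $\iv{y}$ is a regularizing list.
\end{theorem}

\begin{proof}
The case $q=0$ is trivial, so let $q\geq1$. Put $\theta(x)=x$ if $d=p$, and $\theta(x)=L(x)$ otherwise. The set $\Theta=\theta(\iv{x})$ is semialgebraic of dimension at most $d$. In both cases there is a semialgebraic set $Z\subseteq\Theta\times\iv{y}$ such that $A(x,y)$ is singular exactly when $(\theta(x),y)\in Z$. By AE regularity, each $\det A(x,\cdot)$ is a nonzero polynomial. Hence the fibres of $Z$ over $\Theta$ have dimension at most $q-1$, and the set
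$$
T=\{(\vartheta,y^0,\dots,y^d);\ (\vartheta,y^i)\in Z\text{ for }i=0,\dots,d\}
$$
satisfies
$$
\dim T\leq d+(d+1)(q-1)=(d+1)q-1 .
$$
The tuples that fail to be regularizing lists form the projection of $T$ to the $(d+1)q$-dimensional box $\iv{y}^{d+1}$. They therefore have measure zero.
\end{proof}

Thus the $2^q$ vertex realizations in the characterization of \cite{Hla} can be replaced by at most $n^2$ generic ones. It is essential that we do not insist on vertices.

\begin{example}\label{exDiag}
Let $\iv{A}$ be block diagonal with $p$ blocks
$$
\begin{pmatrix}[-1,1]^{\forall}&[-1,1]^{\exists}\\1&1\end{pmatrix},
\qquad\text{so that}\qquad
\det A(x,y)=\prod_{i=1}^p(x_i-y_i).
$$
This matrix is AE regular. Any list $y^1,\dots,y^p$ fails for the scenario $x_i=y^i_i$, so $\kappa(\iv{A})=p+1$. On the other hand, if $x$ is a vertex, then the only vertex that serves it is $y=-x$. A regularizing list of vertices must therefore contain all $2^p$ of them.
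\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bound}

Example~\ref{exDiag} shows that the bound $p+1$ is attained, but it gives only linear growth in $n$. For quadratic growth, we want a box of scenarios that represents, up to a scalar, every nonzero member of a large linear space of polynomials and never represents zero. We obtain it by moving the origin to a point where the polynomial is largest. This is a variant of the maximal volume argument for choosing a basis; see, e.g., \cite{Knu}. A polynomial is \emph{multiaffine} if it is affine in each variable separately.

\begin{lemma}\label{lmmCentre}
Let $g$ be a nonzero multiaffine polynomial on $\R^m$, and let $c$ maximize $|g|$ on $[-1,1]^m$. Then $g(c)\neq0$, and all coefficients of the polynomial $z\mapsto g(c+z)/g(c)$ lie in $[-1,1]$.
\end{lemma}

\begin{proof}
A nonzero polynomial does not vanish on the whole cube, so $g(c)\neq0$. Since $g$ is multiaffine, the coefficient of $\prod_{i\in I}z_i$ in $g(c+z)$ equals
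$$
2^{-|I|}\sum_{\varepsilon\in\{\pm1\}^I}\Big(\prod_{i\in I}\varepsilon_i\Big)\,g(c^{\varepsilon}),
$$
where $c^{\varepsilon}$ is $c$ with the coordinates in $I$ replaced by $\varepsilon$. Its absolute value is at most $|g(c)|$.
\end{proof}

We encode polynomials by determinants in the usual way (cf.\ \cite{Val}), using the following form of the Schur complement formula. Suppose that the leading principal submatrix of order $n-1$ is unit lower triangular. Then there is a unique vector with last coordinate $1$ that is annihilated by the first $n-1$ rows, and the determinant is the product of the last row with this vector.

\begin{theorem}\label{thmCross}
For all $a,b\geq2$ there is an AE regular matrix $\iv{A}$ of order $a+b+1$ with
$$
\kappa(\iv{A})=ab .
$$
All its entries are $0$, $\pm1$ or $[-1,1]$. It has $(a+1)(b+1)-4$ universal entries and $a+b-2$ existential entries, and the latter occupy $a$ rows and $b$ columns.
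\end{theorem}

\begin{proof}
Consider the matrix
\begin{equation}\label{eqCross}
A=\begin{pmatrix}
1&0&0&0&-1\\
-t&I_{a-1}&0&0&-v\\
0&-X&I_{b-1}&0&-\alpha\\
0&0&-s^T&1&0\\
0&\beta^T&u^T&1&1
\end{pmatrix},
\end{equation}
where $u,s,\alpha\in\R^{b-1}$, $v,t,\beta\in\R^{a-1}$ and $X\in\R^{(b-1)\times(a-1)}$. All these parameters range over $[-1,1]$. The entries of $u$ and $v$ are existential, and those of $s,t,\alpha,\beta,X$ are universal. The counts in the statement are immediate.

The first four block rows annihilate the vector with blocks
$$
1,\quad v+t,\quad w:=\alpha+X(v+t),\quad s^Tw,\quad 1 .
$$
Hence $\det A$ equals
\begin{equation}\label{eqF}
f(u,v)=1+\alpha^T(u+s)+\beta^T(v+t)+(u+s)^TX(v+t).
\end{equation}
The choice $u=-s$, $v=-t$ gives $\det A=1$, so $\iv{A}$ is AE regular.

Let $\mathcal{P}$ be the linear space spanned by the monomials $1$, $u_i$, $v_j$ and $u_iv_j$. It has dimension $ab$ and is invariant under translations. We claim that every nonzero $g\in\mathcal{P}$ is a nonzero multiple of \eqref{eqF} for some scenario. Take $c$ from Lemma~\ref{lmmCentre} and write $c=(-s,-t)$. By that lemma,
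$$
g(u'-s,v'-t)/g(c)=1+\alpha^Tu'+\beta^Tv'+u'^TXv'
$$
with all entries of $\alpha,\beta,X$ in $[-1,1]$. Substituting $u'=u+s$ and $v'=v+t$ gives $g=g(c)f$, as claimed.

Now take any list of fewer than $ab$ points $(u,v)$. Some nonzero $g\in\mathcal{P}$ vanishes at all of them, and the corresponding scenario makes all listed matrices singular. Thus $\kappa(\iv{A})\geq ab$.

Conversely, evaluations at the points of $\iv{y}$ span the dual space of $\mathcal{P}$, so some $ab$ of them form a basis. No nonzero member of $\mathcal{P}$, and in particular no polynomial \eqref{eqF}, vanishes at all these points.
\end{proof}

The lower bound does not use that the listed points belong to $\iv{y}$, so widening the existential intervals does not help. Moreover, for \eqref{eqCross} the system $Az=(0,\dots,0,1)^T$ is solvable only if $\det A\neq0$. Hence $ab$ realizations are needed even for solvability with this one right-hand side.

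\begin{corollary}\label{corWorst}\mbox{}
\begin{enumerate}
\item[(i)] For $n\geq5$, the maximum $K(n)$ of $\kappa$ over AE regular matrices of order $n$ satisfies
$$
\lfloor (n-1)^2/4\rfloor\leq K(n)\leq n^2 .
$$
\item[(ii)] Let $n,p,q\geq1$ and $\mu=\min\{p,q^2,n^2\}$. The maximum of $\kappa$ over AE regular matrices of order $n$ with at most $p$ universal and at most $q$ existential entries lies between $\mu/25$ and $\mu+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For the lower bound, use Theorem~\ref{thmCross} with $a=\lfloor(n-1)/2\rfloor$ and $b=\lceil(n-1)/2\rceil$. For the upper bound, either there is no existential entry and $\kappa=1$, or there are at most $n^2-1$ universal entries and Theorem~\ref{thmUpper} applies.

(ii) The upper bound follows from Theorem~\ref{thmUpper}, since $a,b\leq\min\{q,n\}$. Put $m=\lfloor\sqrt{\mu}/5\rfloor$. If $m=0$, the identity matrix gives the lower bound. Otherwise take $a=b=m+1$ in Theorem~\ref{thmCross}. The resulting matrix has order $2m+3\leq n$, with $m^2+4m\leq p$ universal and $2m\leq q$ existential entries. After appending an identity block, we get a matrix of order $n$ with $\kappa=(m+1)^2>\mu/25$.
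\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computational complexity}

Checking AE regularity is co-NP-hard \cite{Hla}. We show that even when AE regularity is guaranteed, it is hard to decide at which end of its range $\kappa$ lies. The reduction uses the link between maximum cuts and bilinear forms on a cube, which also underlies the hardness results in \cite{PolRoh,Roh}.

\begin{theorem}\label{thmHard}
Given a rational AE regular matrix $\iv{A}$ of order $n$, it is NP-hard to distinguish $\kappa(\iv{A})=1$ from $\kappa(\iv{A})\geq n^2/5$.
\end{theorem}

\begin{proof}
It is NP-complete to decide whether a graph on $m$ vertices has a cut with at least $T$ edges, where $1\leq T\leq m^2$ \cite{GarJoh}. By adding isolated vertices, we may assume that $m$ exceeds any fixed constant. Let $\Lambda$ be the Laplacian of the graph and put
$$
\varphi(g,h)=\frac{g^T\Lambda h}{4T},\qquad g,h\in[-1,1]^m .
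$$
As $\Lambda$ is positive semidefinite, $|g^T\Lambda h|\leq\max\{g^T\Lambda g,\,h^T\Lambda h\}$. The convex function $g^T\Lambda g$ is maximized at a vertex of the cube, where it equals four times the size of the corresponding cut. Hence, if a cut of size at least $T$ exists, then $\varphi$ attains the value $1$ after scaling $g$. Otherwise $|\varphi|\leq1-1/T$ everywhere.

Put $r=m^4$ and $D=2T\lceil\log_2(r+1)\rceil$. Take the parameters of \eqref{eqCross} for $a=b=r+1$, together with new universal parameters $g_j,h_j\in[-1,1]^m$, $j=1,\dots,D$. We describe the rows of $A$ as linear forms in the variables
$$
\zeta_1,\zeta'_1,\tau_1,\ \dots,\ \zeta_D,\zeta'_D,\tau_D,\ \tau',z,w,\sigma,\tau_0,
$$
taken in this order. Here $\zeta_j,\zeta'_j\in\R^m$ and $z,w\in\R^r$, and the other variables are scalars. The rows are
$$
\zeta_j-h_j\tau_{j-1},\qquad
\zeta'_j-\tfrac{1}{4T}\Lambda\zeta_j,\qquad
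\tau_j-g_j^T\zeta'_j\qquad(j=1,\dots,D),
$$
followed by
$$
\tau'-\tau_D,\quad z-t\tau'-v\tau_D,\quad w-Xz-\alpha\tau_D,\quad
\sigma-s^Tw,\quad \beta^Tz+u^Tw+\sigma+\tau_0 .
$$
Each parameter occurs in exactly one entry. We thus obtain, in polynomial time, an interval matrix $\iv{A}$ of order $n=2r+3+D(2m+1)$. For large $m$ we have $n\leq 2.2\,r$.

The leading principal submatrix of order $n-1$ is unit lower triangular. Setting $\tau_0=1$ and solving the first $n-1$ equations gives $\tau_D=\gamma:=\prod_{j=1}^D\varphi(g_j,h_j)$ and
$$
\det A=1+\gamma\,(f(u,v)-1),
$$
with $f$ from \eqref{eqF}. The choice $u=-s$, $v=-t$ gives $\det A=1$, so $\iv{A}$ is AE regular for every graph.

If there is a cut of size at least $T$, fix the $g_j,h_j$ so that $\gamma=1$. Then $\det A=f$, and the proof of Theorem~\ref{thmCross} gives $\kappa(\iv{A})\geq(r+1)^2\geq n^2/5$.

If there is no such cut, then $|\gamma|\leq e^{-D/T}\leq(r+1)^{-2}$ in every scenario. Since $|f(0,0)-1|\leq r^2+2r<(r+1)^2$, the single realization $u=v=0$ always gives $\det A>0$. Thus $\kappa(\iv{A})=1$.
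\end{proof}

In particular, it is co-NP-hard to decide whether the quantifiers of a given AE regular matrix can be exchanged.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Special classes}\label{sSpecial}

\subsection{M-matrices, H-matrices and inverse nonnegativity}

AE M-matrices and AE H-matrices have $\kappa=1$, because the proofs of \cite[Theorems~6 and~8]{Hla} exhibit one realization that preserves the respective property in all scenarios. For inverse nonnegativity, exchanging the quantifiers is proposed in \cite[Section~4.3]{Hla} as a sufficient condition. This condition is not necessary. In fact, for this property there is no bound on the length of the list in terms of $n$.

\begin{example}
Let $N\geq1$ be an integer, let $x\in[0,1]$ be universal and $y\in[0,1]$ existential, and consider
$$
A=\begin{pmatrix}1&y&-1\\-N&1&0\\0&-x&1\end{pmatrix},
\qquad
\adj A=\begin{pmatrix}1&x-y&1\\N&1&N\\Nx&x&1+Ny\end{pmatrix}.
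$$
Since $\det A=1-N(x-y)$, the matrix $A$ is inverse nonnegative exactly when $0\leq x-y<1/N$. The choice $y=x$ always works, but the scenarios $x=0,\frac1N,\dots,1$ require $N+1$ different values of $y$.
\end{example}

\subsection{A rectangular block of existential entries}

For a pattern $E$, let $K(E)$ be the maximum of $\kappa$ over AE regular matrices of any order with pattern $E$. By Theorem~\ref{thmUpper}, $K(E)\leq ab+1$. We begin with the full $a\times b$ pattern, which is the quantifier position considered in \cite[Section~4.4]{Hla}.

For an $\ell$-dimensional subspace $W\subset\R^{k+\ell}$, the open Schubert cell
$$
U_W=\{V\in\Gr(k,\ell);\ V\cap W=\{0\}\}
$$
is homeomorphic to $\R^{k\ell}$. We call it a \emph{chart}, and denote by $\chi(k,\ell)$ the least number of charts covering $\Gr(k,\ell)$. In the terminology of \cite{GuoRaj}, this is the least size of a lossless rank disperser over $\R$. Over an algebraically closed field the corresponding number is $k\ell+1$; see \cite{Guo,GuoRaj}. Over $\R$ we use the classical cup-length bound of Lusternik--Schnirelmann theory \cite{CorLup}.

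\begin{lemma}\label{lmmCharts}
For $k,\ell\geq1$ we have $\chi(k,\ell)>\lfloor k/2\rfloor\lfloor\ell/2\rfloor$.
\end{lemma}

\begin{proof}
Put $r=\lfloor k/2\rfloor$ and $r'=\lfloor\ell/2\rfloor$. We may assume $r,r'\geq1$. It is classical (see \cite[Corollary~3.1]{Car}) that
$$
H^*(\Gr(2r,2r');\Q)\cong\Q[P_1,\dots,P_r,P'_1,\dots,P'_{r'}]\big/(PP'-1).
$$
Here $P=1+P_1+\dots+P_r$ and $P'=1+P'_1+\dots+P'_{r'}$ are the total Pontryagin classes of the tautological bundle and of its orthogonal complement, and the relation is imposed in each degree. With Chern classes in place of Pontryagin classes, the same presentation describes the Grassmannian of $r$-dimensional subspaces of $\mathbb{C}^{r+r'}$. That is a projective variety of dimension $rr'$ with hyperplane class $-c_1$, so $c_1^{rr'}\neq0$. Hence $P_1^{rr'}\neq0$.

Embed $\Gr(2r,2r')$ in $\Gr(k,\ell)$ by adding to each subspace a fixed summand of dimension $k-2r$. The first rational Pontryagin class $\omega$ of the tautological bundle of $\Gr(k,\ell)$ restricts to $P_1$, so $\omega^{rr'}\neq0$.

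Suppose that charts $U_1,\dots,U_N$ cover $\Gr(k,\ell)$. Each $U_i$ is contractible, so $\omega$ lifts to $H^4(\Gr(k,\ell),U_i;\Q)$. The product of these lifts lies in the cohomology relative to $\bigcup_iU_i$, which is zero. Thus $\omega^N=0$, and $N>rr'$.
\end{proof}

The next lemma shows that a box of scenarios can sweep out the whole Grassmannian without ever losing rank.

\begin{lemma}\label{lmmOnto}
For $S\in[-1,1]^{k\times\ell}$ and $X\in[-1,1]^{\ell\times k}$, the matrix
$$
B(S,X)=\begin{pmatrix}I_k+SX\\X\end{pmatrix}
$$
has rank $k$. Every $V\in\Gr(k,\ell)$ is the column space of such a matrix.
\end{lemma}

\begin{proof}
The first claim follows from $(I_k\ \ {-S})\,B(S,X)=I_k$.

Let $V$ have the basis matrix $\binom{F}{G}$ with $F\in\R^{k\times k}$ and $G\in\R^{\ell\times k}$. The polynomial $g(S)=\det(F-SG)$ is multiaffine in the entries of $S$. To see that it is nonzero, note that $G$ is injective on $\ker F$. We can therefore choose $S$ whose image is a complement of the image of $F$ and which is injective on $G(\ker F)$. Then $(F-SG)z=0$ implies $Fz=0$ and $SGz=0$, and so $z=0$.

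Now let $S$ maximize $|g|$ on $[-1,1]^{k\times\ell}$. A change of basis of $V$ multiplies $g$ by a nonzero constant, so we may assume that $F-SG=I_k$. Then $g(S+Z)=\det(I_k-ZG)$, and the coefficient of $Z_{ij}$ in this polynomial is $-G_{ji}$. By Lemma~\ref{lmmCentre}, all entries of $G$ lie in $[-1,1]$. The basis matrix equals $B(S,G)$.
\end{proof}

\begin{theorem}\label{thmBlock}
If $E$ is the full $a\times b$ pattern, then $K(E)=\chi(a,b)$, and this value is attained by a matrix of order $2a+b$. In particular,
$$
\lfloor a/2\rfloor\lfloor b/2\rfloor<K(E)\leq ab+1 .
$$
\end{theorem}

\begin{proof}
``$\geq$.'' Consider
$$
A=\begin{pmatrix}I_b&0&-X\\-S&I_a&-I_a\\Y&I_a&0\end{pmatrix},
$$
where $S,X$ are universal, $Y$ is existential, and all their entries range over $[-1,1]$. The Schur complement of the first two diagonal blocks gives
$$
\det A=\det\big(I_a+(S+Y)X\big)=\det\big((I_a\ \ Y)\,B(S,X)\big).
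$$
The choice $Y=-S$ shows AE regularity. Further, $A$ is nonsingular exactly when the column space of $B(S,X)$ lies in the chart $U_W$ with $W=\ker(I_a\ \ Y)$. By Lemma~\ref{lmmOnto}, the charts of any regularizing list cover $\Gr(a,b)$.

``$\leq$.'' Let $\iv{A}$ be AE regular with pattern $E$, and let $U_{W_1},\dots,U_{W_N}$ cover $\Gr(a,b)$, where $N=\chi(a,b)$. Invertible linear maps of $\R^b\times\R^a$ take covers to covers. Charts are open and dense, so some subspace is complementary to all $W_i$, and we may assume that it is $\{0\}\times\R^a$. Then each $W_i$ is the graph of a matrix $Y_i\in\R^{a\times b}$.

Let $Y_c$ be the midpoint of the existential block. The map $(\xi,\eta)\mapsto(\xi,Y_c\xi+\varepsilon\eta)$ takes $W_i$ to the graph of $Y_c+\varepsilon Y_i$. For small $\varepsilon>0$, all these matrices lie in the existential box. Their charts cover $\Gr(a,b)$, so by \eqref{eqTransv} they form a regularizing list.
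\end{proof}

\subsection{General patterns}

For a sparse pattern, the preceding matrix need not be AE regular, because $Y=-S$ is no longer available. We therefore confine the scenarios to a subspace in general position.

\begin{theorem}\label{thmPattern}
Let $1\leq k\leq a$ and $m>k$. Suppose that after any $k-1$ rows of the pattern $E$ are deleted, at least $m$ of its columns remain nonempty. Then there is an AE regular matrix $\iv{A}$ with pattern $E$ and of order at most $2(a+b)$ such that
$$
\kappa(\iv{A})\geq\chi(k,m-k)>\lfloor k/2\rfloor\lfloor(m-k)/2\rfloor .
$$
\end{theorem}

\begin{proof}
Put $\ell=m-k$, and note that $m\leq b$. Fix matrices $C\in\R^{k\times a}$ and $H\in\R^{b\times m}$ all of whose maximal minors are nonzero, for instance Vandermonde matrices. Write $H=(H_1\ \ H_2)$, where $H_1$ has $k$ columns, and consider
$$
A=\begin{pmatrix}
I_\ell&0&0&0&-X\\
-S&I_k&0&0&-I_k\\
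-H_2&-H_1&I_b&0&0\\
0&0&-Y&I_a&0\\
0&0&0&C&0
\end{pmatrix}.
$$
Here $S$ and $X$ are universal and range as in Lemma~\ref{lmmOnto}. The matrix $Y$ has existential entries $[-1,1]$ at the positions of $E$ and zeros elsewhere. The order of $A$ is $a+b+m+k\leq2(a+b)$, and the Schur complement of the first four diagonal blocks gives
$$
\det A=\det\big(CYH\,B(S,X)\big).
$$

To prove AE regularity, fix $S,X$ and put $G=HB(S,X)\in\R^{b\times k}$. Any $m$ rows of $H$ form a nonsingular matrix, so any $m$ rows of $G$ span $\R^k$. We greedily select positions $(i_1,j_1),\dots,(i_k,j_k)\in E$ such that $i_1,\dots,i_k$ are distinct and the rows $j_1,\dots,j_k$ of $G$ are linearly independent. Suppose that fewer than $k$ positions have been selected. By assumption, at least $m$ columns of $E$ have an entry in an unused row. The corresponding rows of $G$ span $\R^k$, so one of them is independent of those already chosen. This gives the next position.

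Let $Y$ have ones at the $k$ selected positions and zeros elsewhere. Then $CYG$ is the product of the submatrix of $C$ with columns $i_1,\dots,i_k$ and the submatrix of $G$ with rows $j_1,\dots,j_k$. Both are nonsingular, so $\iv{A}$ is AE regular.

Finally, take a regularizing list. A member $Y$ for which $CYH$ has rank less than $k$ serves no scenario. Any other member serves exactly the scenarios for which the column space of $B(S,X)$ lies in the chart $U_W$ with $W=\ker(CYH)$. By Lemma~\ref{lmmOnto}, these charts cover $\Gr(k,\ell)$. Lemma~\ref{lmmCharts} completes the proof.
\end{proof}

Recall that the \emph{term rank} of a pattern is the largest number of its positions lying in pairwise distinct rows and columns.

\begin{corollary}\label{corTerm}
Every pattern $E$ of term rank $\nu\geq8$ satisfies $K(E)>2\lfloor\nu/8\rfloor^2$. In particular, $K(E)=\Theta(a^2)$ uniformly over all $a\times a$ patterns that contain the diagonal.
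\end{corollary}

\begin{proof}
Put $r=\lfloor\nu/8\rfloor$. Deleting $2r-1$ rows leaves at least $\nu-2r+1\geq6r$ nonempty columns. Apply Theorem~\ref{thmPattern} with $k=2r$ and $m=6r$. The upper bound comes from Theorem~\ref{thmUpper}.
\end{proof}

So diagonal, banded, triangular and full square patterns all have the same worst case up to a constant factor. For small term rank, in contrast, a single entry can change the order of growth.

\begin{theorem}\label{thmCorner}
Let $a,b\geq2$. Let $E^+$ consist of the first row and the first column of the $a\times b$ array, and let $E^-=E^+\setminus\{(1,1)\}$. Then
$$
K(E^-)=ab\qquad\text{and}\qquad K(E^+)\leq a+b .
$$
\end{theorem}

\begin{proof}
After permuting rows and columns, a matrix with either pattern has the form
$$
A=\begin{pmatrix}y_0&u^T\\v&G\end{pmatrix},
\qquad
\det A=y_0\det G-u^T\adj(G)\,v .
$$
Here $G$ has no existential entries. The existential entries of $u$ and $v$ form vectors $\hat u\in\R^{b-1}$ and $\hat v\in\R^{a-1}$.

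For $E^-$, the determinant is in each scenario a nonzero polynomial in $(\hat u,\hat v)$ from the space $\mathcal{P}$ in the proof of Theorem~\ref{thmCross}. Hence $ab$ realizations suffice. Up to permutations, the matrix \eqref{eqCross} has pattern $E^-$, so $K(E^-)=ab$.

For $E^+$, choose $a+b-1$ realizations such that any $b$ of the vectors $\hat u$ are affinely independent, and so are any $a$ of the vectors $\hat v$. Add one more realization that differs from the first one only in $y_0$. Fix a scenario. If $\det G\neq0$, then the first or the added realization gives a nonsingular matrix. If $\det G=0$, then $\adj(G)$ has rank at most one, so $\det A$ is the product of an affine function of $\hat u$ and an affine function of $\hat v$. By AE regularity, neither factor is identically zero. They vanish on at most $b-1$ and $a-1$ of the first $a+b-1$ realizations, respectively, so at least one realization gives a nonsingular matrix.
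\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

In the worst case, AE regularity of a matrix of order $n$ requires $\Theta(n^2)$ prepared realizations of the existential entries. Equivalently, $2\log_2n+O(1)$ bits of information about the scenario always suffice and are sometimes necessary. In terms of the number of universal entries our bound is exact, and in terms of the occupied rows and columns it is exact up to one. The following questions remain open.
\begin{itemize}
\item Does $K(n)/n^2$ converge, and to what value? We only know that its accumulation points lie in $[\frac14,1]$.
\item Is there a combinatorial formula that gives $K(E)$ up to a constant factor for every pattern? By Theorem~\ref{thmCorner}, it cannot be monotone in $E$.
\end{itemize}

\end{document}
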